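# Locking in greedy active learning for misspecified generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights remove the sampling bias of active learning, but they add variance. An alternative, proposed by Bach (2006), is to give new points unit weight and to choose each sampling distribution by optimizing an estimate of the one-step gain in generalization performance. We compute the asymptotic risk of such algorithms for generalized linear models with bounded data, bounded importance weights and a fixed ridge penalty. Suppose that the misspecification is nondegenerate, meaning that the available sampling distributions can bias the estimator in every direction. Then the unweighted estimator locks onto the importance-weighted one: they differ by $O_p(1/n)$, so no variance is saved. If the importance weights may have variance $V$, the risk can be $1+V$ times that of random sampling, even though the sampling frequencies converge to the test distribution. The accompanying Akaike-type criterion can then have a bias of order $1/n$. Our risk formula also covers the algorithm's reweighting step, along a set of sample sizes of density one.

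## 1 Introduction

An active learner trains on inputs that do not follow the test distribution. If the model is well specified, it may ignore this and use ordinary maximum likelihood [6]. If not, the usual remedy is importance weighting [2, 3, 4, 5, 7]. The weights increase the variance, which limits the gain over random sampling.

Bach [1] proposed to go beyond this limit. He derived an estimate $\widehat G$ of the generalization error, and an estimate $\widehat H$ of the effect of one more point, for general weights and sampling distributions. His algorithms optimize $\widehat H$ at every step, so that the choice of points can control the bias without importance weights. In his simulations, unit weights beat importance weights. The theory in [1] covers independent sampling, as well as smooth dependence on the current estimate when the model is well specified and importance weights are used. It does not cover the algorithms themselves, and the extensions needed for them are announced there as work in progress.

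We have two aims: (1) to determine the risk of these algorithms, and (2) to find out whether the theory can be extended to them. Under the boundedness assumptions of Sections 2 and 3, we show in Section 4 that greedy sampling is consistent without any reweighting. Under nondegenerate misspecification, however, the estimator reproduces the importance-weighted estimator together with its sampling error. In Section 5, we deduce that the unit-weight algorithm has a risk that grows linearly with the permitted variance of the importance weights, provided the candidate distributions are concentrated enough and the gradient noise is bounded below. It also follows that the announced extensions cannot all hold together. Section 6 gives explicit examples. In one of them, the usual variance formula reports a gain over random sampling by a factor close to $1+V$, while the algorithm loses by such a factor.

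For well-specified linear models, adaptive sampling with a stable design preserves the classical limit law [8]. Under misspecification, smooth adaptive policies are known to modify the sandwich variance [9]. The policies studied here react to changes of order $1/n$ in the estimates, and fall outside that theory. Efficiency bounds for adaptive designs [16] cannot show that a given method is worse than random sampling. We know of no earlier computation of the risk of the algorithms in [1].

Our proofs borrow two ideas. Negative feedback keeps an imbalance bounded, as in Efron's biased coin [10] and in herding [11], and we quantify this with Hajek's exponential drift argument [12]. The importance-weighted estimator is handled by the standard martingale method (see, e.g., [13]).

## 2 Generalized linear models

Inputs have a known law $p_0(x)$, and labels have an unknown law $p_0(y|x)$. We write $z=(x,y)$, and $E_0$ for the expectation under $p_0(x,y)$. Given features $\varphi(x)$, the negative log-likelihood is, up to a function of $y$,
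$$\ell(z,\theta)=\psi(\theta^\top\varphi(x))-T(y)^\top\theta^\top\varphi(x).$$
We regard $\theta$ as a vector in $\mathbb R^d$ and let $L(\theta)=E_0\ell(z,\theta)$.

**(A1)** The loss is nonnegative, convex and three times continuously differentiable in $\theta$. The quantities $\ell(z,0)$, $\nabla\ell(z,0)$, $\nabla^2\ell(z,\theta)$ and $\nabla^3\ell(z,\theta)$ are uniformly bounded. The Hessian of $L$ is positive definite everywhere, and $L$ has a minimizer $\theta_0$.

This covers logistic regression, softmax regression with a reference class, and least squares with bounded responses, when $\theta_0$ exists and the features are bounded with a nonsingular second moment.

**Risk** The risk of an estimator is $R_n=EL(\hat\theta_n)-L(\theta_0)$. Let
$$J=\nabla^2L(\theta_0),\qquad \sigma(x)=E_0\big[\nabla\ell(z,\theta_0)^\top J^{-1}\nabla\ell(z,\theta_0)\,\big|\,x\big],\qquad \bar\sigma=E_0\sigma(x).$$
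Maximum likelihood with random sampling has risk $\bar\sigma/(2n)+o(1/n)$. This classical fact [2] is also a special case of the computation in Appendix D.

## 3 Active learning set-up

We follow [1, Section 5], with an unlimited pool and a fixed regularization parameter $\lambda>0$.

**Sampling distributions** We are given $K$ candidate distributions $p_0r_k$, where each $r_k\ge0$ is bounded and $E_0r_k=1$. For a probability vector $\eta$, let $r_\eta=\sum_k\eta_kr_k$. Under $p_0r_\eta$, the importance weight $1/r_\eta$ has variance $\chi(\eta)=E_0[1/r_\eta]-1$. For a given $V>0$, the feasible set is $\mathcal Q=\{\eta:\chi(\eta)\le V\}$.

**(A2)** The functions $r_\eta$, $\eta\in\mathcal Q$, are uniformly bounded away from zero, and $r_\pi\equiv1$ for some probability vector $\pi$.

The simplest case is that of *cells*: the candidates are $p_0$ conditioned on the $K\ge 2$ parts of a partition, which have masses $\pi_k>0$. Then $1+\chi(\eta)=\sum_k\pi_k^2/\eta_k$, and (A2) holds.

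An *action* $a$ consists of a vector $\eta\in\mathcal Q$ and a weight function $w'$ for the new point. It is a *unit* action if $w'=1$, and an *unbiased* action if $w'=1/r_\eta$. We put $\omega_a=w'r_\eta$, and identify a unit action with its vector $\eta$.

**Estimators** The $i$-th input is drawn from $p_0r_{\eta^{(i)}}$ and its label from $p_0(y|x_i)$. It has importance weight $u_i=1/r_{\eta^{(i)}}(x_i)$ and current weight $w_i$. The algorithm's estimator $\hat\theta_n$ minimizes
$$\sum_{i\le n}w_i\ell(z_i,\theta)+\tfrac\lambda2\|\theta\|^2.$$
The importance-weighted estimator $\tilde\theta_n$ is defined in the same way, with $u_i$ in place of $w_i$.

**Criteria** Let $g_i=\nabla\ell(z_i,\hat\theta_n)$, and define
$$\hat L^u_n(\theta)=\frac1n\sum_{i\le n}u_i\ell(z_i,\theta),\qquad \hat J_n=\frac1n\Big(\lambda I+\sum_{i\le n}w_i\nabla^2\ell(z_i,\hat\theta_n)\Big).$$
The generalization criterion of [1] is
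$$\widehat G_n=\hat L^u_n(\hat\theta_n)+\frac{\widehat P_n}{n},\qquad \widehat P_n=\frac1n\sum_{i\le n}u_iw_i\,g_i^\top\hat J_n^{-1}g_i.\tag{1}$$
We write $\widehat P^u_n$ for the value of $\widehat P_n$ when every $w_i$ is replaced by $u_i$.

The mean gradient of an action, and its estimate, are
$$m_a(\theta)=E_0[\omega_a(x)\nabla\ell(z,\theta)],\qquad \hat m_a(\theta)=\frac1n\sum_{i\le n}u_i\,\omega_a(x_i)\nabla\ell(z_i,\theta).$$
We allow any estimate of the one-step change in generalization error that has the form
$$n^2\widehat H_n(a)=-n\,\hat m_a(\hat\theta_n)^\top\hat J_n^{-1}\nabla\hat L^u_n(\hat\theta_n)+\rho_n(a),\tag{2}$$
where $\rho_n(a)$ is bounded, uniformly in $n$, $a$ and the data, whenever $\|\hat\theta_n\|$ and $\|\hat J_n^{-1}\|$ are bounded.

The choice $\rho_n=0$ is the plain influence approximation. The criterion of [1] also has the form (2), because its other terms are products of empirical averages and of $\hat J_n^{-1}$. We use the expression derived at the end of Appendix B of [1], with all quantities empirical. Eqs. (5)–(7) of [1] transcribe some of its terms differently.

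**Algorithms** A fixed number of initial points are drawn from $p_0$ with unit weight. Each later action minimizes $\widehat H_n$. The *no weight* version minimizes over unit actions, and the *full* version over both kinds.

Either version may be run with *tuning*. After each new label, all weights are then replaced by $w_i^\gamma u_i^{1-\gamma}$, where $\gamma$ minimizes $\widehat G$ over a finite grid in $[0,1]$ that contains $0$ and $1$.

**Nondegenerate misspecification** Most of our results use the following condition.

**(A3)** The set $\{m_\eta(\theta_0):\eta\in\mathcal Q\}$ contains $0$ in its interior.

We always have $m_\pi(\theta_0)=0$. If all $\pi_k$ are positive, a neighborhood of $\pi$ in the simplex is feasible. In that case (A3) just says that the $K$ vectors $E_0[r_k\nabla\ell(z,\theta_0)]$ span $\mathbb R^d$.

The condition fails for well-specified models, but it does not require the misspecification to be large. Consider least squares with $K>d$ cells, on each of which the features have a nonsingular second moment. Adding a small linear function to the responses in each cell moves these $K$ vectors freely, and $\theta_0$ is unchanged if the moves average to zero under $\pi$. An arbitrarily small perturbation therefore gives (A3).

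## 4 Asymptotic expansions

We assume (A1) and (A2) from now on. The results of this section hold for both versions of the algorithm. All proofs are in the appendix.

### 4.1 Consistency and locking

**Proposition 1** *With or without tuning, for every $\varepsilon>0$ there are $C,c>0$ such that $P(\|\hat\theta_n-\theta_0\|>\varepsilon)\le Ce^{-cn}$.*

Thus the choice of points alone removes the sampling bias. The next proposition shows how it does so.

**Proposition 2** *Assume (A3).*

*(a) Without tuning, there are $C,c>0$ such that*
$$P\big(n\|\hat\theta_n-\tilde\theta_n\|>t\big)\le C(e^{-ct}+e^{-cn})\quad\text{for all } n \text{ and } t>0,$$
*and $E\|\hat\theta_n-\tilde\theta_n\|^2=O(n^{-2})$.*

*(b) With tuning, $\sum_{n\le N}n\,E\|\hat\theta_n-\tilde\theta_n\|^2=O(\sqrt N)$.*

The vector $\nabla\hat L^u_n(\hat\theta_n)$ in (2) is meant to measure the sampling bias, but what it measures is the distance to $\tilde\theta_n$. Under (A3), one point can reduce this distance by order $1/n$ on average. A discrepancy of order $n^{-1/2}$ is therefore removed in about $\sqrt n$ steps, even when it consists only of the noise in $\tilde\theta_n$.

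We say that an asymptotic statement holds *for typical $n$* if it holds along all integers when there is no tuning, and along a deterministic set of density one when there is tuning. By Proposition 2, $nE\|\hat\theta_n-\tilde\theta_n\|^2\to0$ for typical $n$. Indeed, in case (b) this quantity exceeds $n^{-1/4}$ for only $O(N^{3/4})$ values of $n\le N$.

### 4.2 Expected generalization performance

Let
$$v(\eta)=E_0\big[\sigma(x)/r_\eta(x)\big],\qquad \bar v_n=\frac1n\sum_{i\le n}Ev(\eta^{(i)}).$$

**Proposition 3** *Assume (A3). For typical $n$,*
$$R_n=\frac{\bar v_n}{2n}+o(1/n),\tag{3}$$
$$EL(\hat\theta_n)-E\widehat G_n=\frac{\bar v_n-E\widehat P_n}{n}+o(1/n).\tag{4}$$
*If $\widehat P_n$ is replaced by $\widehat P_n^u$ in the reported value of $\widehat G_n$, the bias is $o(1/n)$ for typical $n$.*

Importance weighting with a fixed design $\eta$ has risk $v(\eta)/(2n)+o(1/n)$. Since $\bar v_n\ge\min_{\mathcal Q}v$, neither version improves to first order on the best such design. This holds for every bounded $\rho_n$, so refining the second-order terms of $\widehat H$ cannot change it.

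### 4.3 Selection guided by a validation set

The target gradient is often estimated on held-out data, as in influence methods [14] and example reweighting [15]. This does not prevent locking.

**Proposition 4** *Assume (A3) and fix $\alpha>0$. For a budget of $n$ training points, draw an independent validation set of $n'=\lceil\alpha n\rceil$ points from $p_0(x,y)$. Run the algorithm without tuning, with the gradient of the average validation loss in place of $\nabla\hat L^u$ in (2). Then $R_n=\bar\sigma/(2n')+o(1/n)$.*

This is the risk of fitting the model to the validation set alone. To first order, the $n$ training labels add nothing.

## 5 Lower bounds for the unit-weight algorithm

In this section, we consider the no weight version with a criterion that is linear in $\eta$, as is that of [1]. Ties are broken in favor of extreme points of $\mathcal Q$. We also assume that every single candidate has $\chi\ge V$, which is automatic for cells.

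Every greedy step then satisfies $\chi(\eta)=V$. Indeed, a vector with $\chi(\eta)<V$ has two positive coordinates. A little mass can be moved between them in either direction, so it is not extreme.

Let $\sigma_-$ and $\sigma_+$ be lower and upper bounds on $\sigma(x)$. For cells, bounds on its cell averages suffice.

**Proposition 5** *Assume (A3).*

*(a) With or without tuning, for typical $n$,*
$$(1+V)\sigma_--o(1)\le 2nR_n\le(1+V)\sigma_++o(1).$$

*(b) If $K=d+1$ and there is no tuning, then $\frac1n\sum_{i\le n}\eta^{(i)}\to\pi$ in probability, and*
$$R_n=\frac{\bar\sigma+\Delta_n}{2n}+o(1/n),\qquad E\widehat G_n-L(\theta_0)=\frac{\bar\sigma-\Delta_n}{2n}+o(1/n),\tag{5}$$
*where $\liminf\Delta_n\ge V\sigma_-$.*

By (a), the algorithm is worse than random sampling as soon as $(1+V)\sigma_->\bar\sigma$.

In (b), it uses the same estimator as random sampling and has the same limiting design. Nevertheless, if $\sigma_->0$, it is strictly worse for every $V>0$. Moreover, $\widehat G$ reports an improvement of the same size as the actual deterioration. Proposition 4 of [1], which bounds the bias of $\widehat G$ by $O(n^{-2}\log n)$, therefore cannot be extended to this algorithm under misspecification, even with an error $o(1/n)$.

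With tuning, linear growth in $V$ does not require misspecification.

**Proposition 6** *Suppose that the candidates are cells, and that $\nabla\ell(z,\theta_0)$ has a nonsingular second moment on each cell. With tuning, and whether or not (A3) holds,*
$$\liminf_{n\to\infty}nR_n\ge c\,(1+V),$$
*where $c>0$ depends on the model, the data distribution and the cells, but not on $V$.*

Here the cause is the tuning step, which keeps $\hat\theta_n$ within a few standard errors of a very noisy $\tilde\theta_n$. Our constant $c$ is small, and we have not optimized it.

## 6 Examples

**Logistic regression** Let $\varphi(x)=x$ be uniform on $\{-1,1\}$, with these two points as cells. Let $P(y=1|x)=\frac12+\delta$ for both values of $x$. Then $\theta_0=0$ and $\sigma\equiv1$, and (A3) holds exactly when $\delta\ne0$. For the algorithm of Section 5 without tuning, and every $\delta\ne0$, Proposition 5 gives
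$$R_n\sim\frac{1+V}{2n},\qquad E\widehat G_n-L(\theta_0)=\frac{1-V}{2n}+o(1/n).$$
Random sampling has risk asymptotic to $1/(2n)$.

If $\delta=0$, the signs $x_i(2y_i-1)$ are independent and fair under every sampling rule, so the risk equals that of random sampling. An arbitrarily small misspecification thus multiplies the limiting risk by $1+V$.

**The full version** One might hope that the full version notices the loss and switches to unbiased actions. The following example shows that it need not.

Let $x\in\{-1,0,1\}$ have masses $(\frac1{10},\frac45,\frac1{10})$, with the three points as cells. If $x=0$, let $y$ be a fair sign. Otherwise, let $y=\delta x$. We fit a constant, with $\ell=\frac12(y-\theta)^2$. Then $\theta_0=0$ and $\bar\sigma=(4+\delta^2)/5$, and (A3) holds for $\delta>0$. The three points may be replaced by disjoint intervals carrying smooth densities.

**Proposition 7** *Let $V\ge1$, and let $\delta>0$ be small enough, depending on $V$. Run the full version with the criterion of [1], with or without tuning. Almost surely, it takes only finitely many unbiased actions. For typical $n$,*
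$$2nR_n\ge(1-\delta^2)(1+V)\,\bar\sigma-o(1).$$
*Without tuning, the sandwich estimate of $n\operatorname{var}\hat\theta_n$ from [1, Proposition 1] nevertheless satisfies, almost surely,*
$$\limsup_{n\to\infty}\ \hat J_n^{-2}\,\frac1n\sum_{i\le n}w_i^2g_i^2\le\Big(\frac1{1+V}+2\delta^2\Big)\bar\sigma.$$

The algorithm avoids the noisy cell, which would be right for an unweighted estimator under a fixed symmetric design. But it is locked to $\tilde\theta_n$, which needs labels from that cell most.

## 7 Conclusion

Under nondegenerate misspecification, greedy optimization of the estimated gain makes the learner reproduce the estimator against which the gain is measured. Unit weights then save no variance, and a linear criterion spends the whole variance allowance on sufficiently concentrated candidates.

Our results are asymptotic, and the constants in Proposition 2 depend on the margin in (A3). They therefore do not contradict the finite-sample simulations of [1]. For the full version, formula (3) is general, but we prove a loss against random sampling only in an example. We have not treated a cross-validated $\lambda$, or misspecification that shrinks with $n$.

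## A Preliminary estimates

Let $\mathcal F_n$ be the history up to the $n$-th label, including the choice of the next action. Positive constants $C,c$ may change from line to line. Put $f_i=u_i\ell(z_i,\cdot)$, so that $E[f_i|\mathcal F_{i-1}]=L$, and
$$F_n=\sum_{i\le n}f_i+\tfrac\lambda2\|\cdot\|^2,\qquad S_n=\nabla F_n(\hat\theta_n),\qquad \Phi_n=n\big(F_n(\hat\theta_n)-F_n(\tilde\theta_n)\big).$$
Since $\tilde\theta_n$ minimizes $F_n$, we have $\Phi_n\ge0$.

Choose $W$ such that $1/W\le r_\eta\le W$ for all $\eta\in\mathcal Q$. Each $w_i$ lies between $1$ and $u_i$, so $u_i$, $w_i$ and $w_i/u_i$ all lie in $[1/W,W]$.

**Crude bounds** Comparison with $\theta=0$ gives $\|\hat\theta_n\|^2+\|\tilde\theta_n\|^2\le Cn$. Also $\|\hat J_n^{-1}\|\le n/\lambda$. Hence the estimators, their losses and the penalties are bounded by polynomials in $n$, and events of exponentially small probability are negligible in their moments.

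**Good times** The convex function $L$ has a unique minimizer, so it is coercive. Fix a closed ball $B$ that contains $0$ and $\theta_0$ in its interior, and on whose boundary $L>W^2(L(0)+1)+1$. Given a small $\varepsilon>0$, call $n$ *good* if, throughout $B$:

- the values, gradients and Hessians of $\hat L^u_n$ and $F_n/n$ are within $\varepsilon$ of those of $L$;
- $\|\hat m_a-m_a\|\le\varepsilon$ for every action $a$.

Up to the $O(1/n)$ ridge term, these errors are averages of bounded martingale differences that are Lipschitz in $\theta$. The second condition only needs to be checked for the $K$ candidates, by linearity. Azuma's inequality on a finite net of $B$ gives
$$P(n\text{ is not good})\le C_\varepsilon e^{-c_\varepsilon n}.$$

The estimates below hold at good times, for $\varepsilon$ small and $n$ large. Their constants do not depend on $\varepsilon$.

**Localization** For any weights as above,
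$$\hat L^u_n(\hat\theta_n)\le\frac Wn\sum_i w_i\ell(z_i,\hat\theta_n)\le\frac Wn\sum_i w_i\ell(z_i,0)\le W^2(L(0)+1).$$
The corresponding sublevel set of $\hat L^u_n$ is convex, contains $0$ and misses the boundary of $B$. Hence $\hat\theta_n\in B$. Likewise $\tilde\theta_n\in B$, since $F_n(\tilde\theta_n)\le F_n(0)$.

On $B$, the Hessians of $\hat L_n^u$ and $F_n/n$ lie between $cI$ and $CI$. Writing $\asymp$ for equality up to constant factors, we obtain
$$cI\preceq\hat J_n\preceq CI,\qquad \sqrt{\Phi_n}\asymp\|S_n\|\asymp n\|\hat\theta_n-\tilde\theta_n\|,\qquad \|\tilde\theta_n-\theta_0\|\le \frac Cn\|\nabla F_n(\theta_0)\|\le C\varepsilon.\tag{6}$$

**One step** Let $a$ be the chosen action, and $\theta'$ the estimator after adding $z_{n+1}$ but before tuning. Put $\xi=w'(x_{n+1})\nabla\ell(z_{n+1},\hat\theta_n)$. This vector is bounded, and $E[\xi|\mathcal F_n]=m_a(\hat\theta_n)$.

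The new objective is convex and has gradient $\xi$ at $\hat\theta_n$. Since third derivatives are bounded, its Hessian is at least $cnI$ on a ball of fixed radius around $\hat\theta_n$. So $\|\theta'-\hat\theta_n\|\le C/n$. Expanding the first-order condition, and arguing in the same way for $F_{n+1}$, gives
$$\theta'=\hat\theta_n-\tfrac1n\hat J_n^{-1}\xi+O(n^{-2}),\qquad \tilde\theta_{n+1}=\tilde\theta_n+O(1/n).\tag{7}$$

**The greedy choice** We have $n\nabla\hat L^u_n(\hat\theta_n)=S_n-\lambda\hat\theta_n$, and every unit action is available. Minimizing (2) therefore ensures
$$m_a(\hat\theta_n)^\top\hat J_n^{-1}S_n\ge\max_{\eta\in\mathcal Q}m_\eta(\hat\theta_n)^\top\hat J_n^{-1}S_n-C\varepsilon\|S_n\|-C.\tag{8}$$

**Tuning** Define
$$\Psi_n=n^2\widehat G_n-nF_n(\tilde\theta_n)=\Phi_n+U_n,\qquad U_n=n\big(\widehat P_n-\tfrac\lambda2\|\hat\theta_n\|^2\big).\tag{9}$$
Tuning minimizes $\Psi_n$ over the grid. For every grid point, $|U_n|\le Cn$, and for $\gamma=0$ we have $\Phi_n=0$. After tuning, it follows that $|\Psi_n|\le Cn$, $\Phi_n\le Cn$ and $\|S_n\|\le C\sqrt n$.

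## B Proof of Proposition 1

With tuning, the last bound and (6) give $\|\hat\theta_n-\theta_0\|\le Cn^{-1/2}+C\varepsilon$ at good times, which suffices.

Without tuning, let $\Gamma_j=L(\hat\theta_j)-L(\theta_0)$. At a good time $j\ge1/\varepsilon$, we have $S_j/j=\nabla L(\hat\theta_j)+O(\varepsilon)$. Take $\eta=\pi$ in (8), for which $m_\pi=\nabla L$. Strong convexity of $L$ on $B$ gives
$$m_a(\hat\theta_j)^\top\hat J_j^{-1}\nabla L(\hat\theta_j)\ge c\|\nabla L(\hat\theta_j)\|^2-C\varepsilon\ge c_1\Gamma_j-C\varepsilon.$$
By (7),
$$\Gamma_{j+1}\le(1-c_1/j)\Gamma_j+C\varepsilon/j+\zeta_{j+1}/j,$$
where the $\zeta_{j+1}$ are bounded martingale differences, set to zero when $j$ is not good.

Let $j_0=\lceil\varepsilon^{1/c_1}n\rceil$ and $Z_j=\sum_{i=j_0}^{j-1}\zeta_{i+1}/i$. Since $\sum_{i\ge j_0}i^{-2}\le2/j_0$, the maximal form of Azuma's inequality applies. Outside an event of exponentially small probability, every $j\in[j_0,n]$ is good and has $|Z_j|\le\varepsilon$.

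On this event, $Y_j=\Gamma_j-Z_j$ satisfies $Y_{j+1}\le(1-c_1/j)Y_j+C\varepsilon/j$, with $Y_{j_0}\le C$. Hence
$$\Gamma_n\le C(j_0/n)^{c_1}+C\varepsilon\le C\varepsilon.$$
As $\varepsilon$ is arbitrary and $\Gamma_n\ge c\|\hat\theta_n-\theta_0\|^2$ on $B$, the proposition follows. ∎

## C Proof of Proposition 2

### C.1 Drift inequality

Call $n$ *very good* if it is good and $\|\hat\theta_n-\theta_0\|\le\varepsilon$. By Proposition 1, this fails with exponentially small probability. At a very good time, $\|S_n\|\le C\varepsilon n$.

Let $\Phi'$ be the value of $\Phi_{n+1}$ before tuning. Using $F_n(\tilde\theta_{n+1})\ge F_n(\tilde\theta_n)$, and then (7),
$$\begin{aligned}
\frac{\Phi'}{n+1}&\le F_n(\theta')-F_n(\tilde\theta_n)+f_{n+1}(\theta')-f_{n+1}(\tilde\theta_{n+1})\\
&\le\frac{\Phi_n}n-\frac1nS_n^\top\hat J_n^{-1}\xi+f_{n+1}(\hat\theta_n)-f_{n+1}(\tilde\theta_n)+\frac Cn.
\end{aligned}$$
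Every term on the last line except the first is bounded. Multiplying by $n+1$ therefore gives $\Phi'\le\Phi_n+X_{n+1}+C$, where
$$X_{n+1}=\frac{\Phi_n}{n}-S_n^\top\hat J_n^{-1}\xi+n\big(f_{n+1}(\hat\theta_n)-f_{n+1}(\tilde\theta_n)\big).$$
By (6), $|X_{n+1}|\le C\|S_n\|$. We now bound the conditional means of its three terms.

- The first is at most $C\|S_n\|^2/n\le C\varepsilon\|S_n\|$.
- By (A3), $\max_\eta m_\eta(\theta_0)^\top b\ge c\|b\|$ for all $b\in\mathbb R^d$. Also $m_\eta(\hat\theta_n)=m_\eta(\theta_0)+O(\varepsilon)$. By (8), the second term has conditional mean at most $-(c-C\varepsilon)\|S_n\|+C$.
- The third has conditional mean $n(L(\hat\theta_n)-L(\tilde\theta_n))$. By convexity, this is at most $n\|\nabla L(\hat\theta_n)\|\,\|\hat\theta_n-\tilde\theta_n\|\le C\varepsilon\|S_n\|$.

For small $\varepsilon$, we conclude that at very good times
$$\Phi'\le\Phi_n+X_{n+1}+C,\qquad |X_{n+1}|\le C\|S_n\|,\qquad E[X_{n+1}|\mathcal F_n]\le-c\|S_n\|+C.\tag{10}$$

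### C.2 Without tuning

Let $D_j=\sqrt{\Phi_j}$, and let $j$ be very good. If $D_j$ exceeds a large constant, then
$$D_{j+1}\le D_j+\frac{X_{j+1}+C}{2D_j}.$$
By (6) and (10), the last term is bounded and has conditional mean at most $-c$. If $D_j$ does not exceed that constant, then $D_{j+1}\le C$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we find $\beta,\kappa>0$, independent of $\varepsilon$, such that
$$E[e^{\beta D_{j+1}}|\mathcal F_j]\le e^{-\kappa}e^{\beta D_j}+C.$$

Let $j_0=\lceil n/2\rceil$, and let $I_j$ indicate that all of $j_0,\dots,j$ are very good. Since $I_{j+1}\le I_j$, iteration gives
$$E[e^{\beta D_n}I_n]\le e^{-\kappa(n-j_0)+C\beta\varepsilon n}+C.$$
The right side is bounded if $\varepsilon$ is small enough. Markov's inequality and (6) give the tail bound. The second moment bound follows, with the crude bounds used on $\{I_n=0\}$.

### C.3 With tuning

Write $\widehat P_j=\operatorname{tr}\big(\hat J_j^{-1}\frac1j\sum_iu_iw_ig_ig_i^\top\big)$. At a good time, adding a point changes the estimator and both matrices by $O(1/j)$. It therefore changes $U_j$ by $O(1)$. Tuning does not increase $\Psi$, because $\gamma=1$ is in the grid. Hence
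$$\Psi_{j+1}\le\Psi_j+X_{j+1}+C$$
at very good times.

Let $\tau$ be the smaller of $2n$ and the first $j\ge n$ that is not very good. Sum this inequality over $n\le j<\tau$, take expectations, and use (10). Since $|\Psi_j|\le Cj$ at good times, and the other times are negligible,
$$c\,E\sum_{n\le j<\tau}\|S_j\|\le E[\Psi_n-\Psi_\tau]+Cn\le Cn.$$
Each term of the sum is at most $C\sqrt n$. By (6),
$$\sum_{n\le j<2n}jE\|\hat\theta_j-\tilde\theta_j\|^2\le\frac Cn\,E\sum_{n\le j<\tau}\|S_j\|^2+o(1)\le C\sqrt n.$$
Summing over dyadic blocks proves (b). ∎

## D Proofs of Propositions 3 and 4

### D.1 Proposition 3

The sum $M_n=\sum_{i\le n}\nabla f_i(\theta_0)$ is a martingale with bounded increments. Therefore
$$E\|M_n\|^4\le Cn^2,\qquad E[M_n^\top J^{-1}M_n]=n\bar v_n.$$
By (6) and the crude bounds, $\sqrt n(\tilde\theta_n-\theta_0)$ is bounded in $L^4$. Expanding $\nabla F_n(\tilde\theta_n)=0$ around $\theta_0$ shows that
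$$\sqrt n(\tilde\theta_n-\theta_0)+J^{-1}M_n/\sqrt n\to0\tag{11}$$
in probability, and hence in $L^2$. This step does not use (A3).

By Proposition 2, (11) also holds in $L^2$ with $\hat\theta_n$ in place of $\tilde\theta_n$, for typical $n$. In particular, $n\|\hat\theta_n-\theta_0\|^2$ is uniformly integrable along these $n$. Since the Hessians are bounded, the remainders in the following Taylor expansions tend to zero in $L^1$:
$$\begin{aligned}
n\big(L(\hat\theta_n)-L(\theta_0)\big)&=\frac{M_n^\top J^{-1}M_n}{2n}+o(1),\\
n\big(\hat L^u_n(\hat\theta_n)-\hat L^u_n(\theta_0)\big)&=-\frac{M_n^\top J^{-1}M_n}{2n}+o(1).
\end{aligned}$$
Taking expectations, and using $E\hat L_n^u(\theta_0)=L(\theta_0)$, gives (3) and (4).

Finally, consistency and the martingale law of large numbers give $\widehat P^u_n-\frac1n\sum_iv(\eta^{(i)})\to0$ in probability. This difference is bounded at good times, so $E\widehat P^u_n=\bar v_n+o(1)$. ∎

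### D.2 Proposition 4

Include the validation set in $\mathcal F_0$. Let every $f_i$ be the average validation loss $\hat L^{\rm val}$, and let $\tilde\theta_j$ minimize the resulting $F_j$. The modified criterion again gives (8). The arguments without tuning need three changes.

1. For $j\le n$, the condition on $F_j/j$ in the definition of a good time now follows from Hoeffding's inequality. It still fails with probability at most $Ce^{-cj}$, because $n'\ge\alpha j$.
2. In the third term of $X_{j+1}$, convexity is applied to $\hat L^{\rm val}$. Its gradient at $\hat\theta_j$ is $O(\varepsilon)$ at large very good times.
3. Now $M_n=n\nabla\hat L^{\rm val}(\theta_0)$, so $E\|M_n\|^4\le Cn^2$ and $E[M_n^\top J^{-1}M_n]=n^2\bar\sigma/n'$.

Appendices B and C.2 use only times $j\le n$. They therefore give $E\|\hat\theta_n-\tilde\theta_n\|^2=O(n^{-2})$, and the first expansion in D.1 gives the result. ∎

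## E Proofs of Propositions 5 and 6

### E.1 Proposition 5

Every greedy step has $E_0[1/r_\eta]=1+V$, so $(1+V)\sigma_-\le v(\eta)\le(1+V)\sigma_+$. For cells, $r_\eta$ is constant on each cell, so only the cell averages of $\sigma$ matter. Part (a) follows from (3).

For (b), let $\bar\eta_n=\frac1n\sum_i\eta^{(i)}$. The first-order condition for $\hat\theta_n$ and Proposition 1 give $\frac1n\sum_i\nabla\ell(z_i,\theta_0)\to0$ in probability. By the martingale law of large numbers, $m_{\bar\eta_n}(\theta_0)\to0=m_\pi(\theta_0)$. Under (A3), the mean gradients of the $d+1$ candidates are affinely independent. Hence $\bar\eta_n\to\pi$.

Now use the identities
$$\frac1r=2-r+\frac{(r-1)^2}{r},\qquad E_0\frac{(r_\eta-1)^2}{r_\eta}=\chi(\eta).$$
They show that every greedy step has $v(\eta)\ge2\bar\sigma-E_0[\sigma r_\eta]+V\sigma_-$. The middle term is linear in $\eta$, so averaging gives $\bar v_n\ge\bar\sigma+V\sigma_--o(1)$.

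Since $\bar\eta_n\to\pi$, we also have $\hat J_n\to J$. Moreover, $\frac1n\sum_iu_ig_ig_i^\top$ converges to the second moment of $\nabla\ell(z,\theta_0)$ under $p_0$. Thus $\widehat P_n\to\bar\sigma$ in probability, and $E\widehat P_n\to\bar\sigma$ because $\widehat P_n$ is bounded at good times. Eq. (5) follows from (3) and (4), with $\Delta_n=\bar v_n-\bar\sigma$. ∎

### E.2 Proposition 6

Let $\Sigma_k$ be the second moment of $\nabla\ell(z,\theta_0)$ on cell $k$. Choose $a_1,a_2>0$ such that $a_1J\preceq\Sigma_k\preceq a_2J$ for all $k$. At a greedy step, the increment of $M_n$ has conditional covariance $\sum_k\pi_k^2\Sigma_k/\eta_k$. This lies between $a_1(1+V)J$ and $a_2(1+V)J$.

Write $\|b\|_J^2=b^\top Jb$ and $h=\sqrt{2da_2}$. Since $\gamma=0$ is in the grid,
$$\hat L^u_n(\hat\theta_n)\le\widehat G_n\le\hat L^u_n(\tilde\theta_n)+\widehat P^u_n/n.$$
By Appendix A, $\hat\theta_n-\tilde\theta_n=O_p(n^{-1/2})$. Also $\nabla\hat L^u_n(\tilde\theta_n)=-\lambda\tilde\theta_n/n$. A Taylor expansion therefore gives
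$$n\|\hat\theta_n-\tilde\theta_n\|_J^2\le2\widehat P^u_n+o_p(1)\le h^2(1+V)+o_p(1).$$
Let $Y_n$ be the first coordinate of $J^{-1/2}M_n/\sqrt{n(1+V)}$. By (11),
$$\sqrt n\,\|\hat\theta_n-\theta_0\|_J\ge\sqrt{1+V}\,(Y_n-h)-o_p(1).$$

The martingale differences that sum to $Y_n$ are $O(n^{-1/2})$. Apart from the initial ones, their conditional variances lie in $[a_1/n,a_2/n]$. Multiplying the bounds on their conditional moment generating functions gives, for fixed $t>0$,
$$e^{a_1t^2/2}-o(1)\le Ee^{tY_n}\le e^{a_2t^2/2}+o(1).$$
Choose $t$ such that $e^{a_1t^2/2}>2e^{t(h+1)}$. The Paley–Zygmund inequality $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$, applied to $Z=e^{tY_n}$, gives
$$\liminf P(Y_n\ge h+1)\ge\tfrac14e^{-2a_2t^2}.$$
The excess loss is nonnegative and equals $\frac12\|\hat\theta_n-\theta_0\|_J^2(1+o_p(1))$. Hence $\liminf nR_n\ge\frac18e^{-2a_2t^2}(1+V)$, and $t$ does not depend on $V$. ∎

## F Proof of Proposition 7

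### F.1 The criterion

Here $J=1$, $g_i=\hat\theta_n-y_i$, $\sigma(0)=1$ and $\sigma(\pm1)=\delta^2$. Let $\langle\cdot\rangle$ denote the average over $i\le n$, with $\omega=\omega_a$ and $w'$ evaluated at $x_i$. Write $\hat J=\hat J_n$.

All Hessians equal one and all third derivatives vanish. The criterion of [1, Appendix B] thus becomes
$$\begin{aligned}
\hat J^2n^2\widehat H_n(a)={}&-b\langle u\omega g\rangle-\langle uwg^2\rangle\langle u\omega\rangle+\big\langle u\omega g^2(\hat Ju-\langle u\rangle w)\big\rangle\\
&+\tfrac12\langle u\rangle\langle u\omega w'g^2\rangle+\langle ug\rangle\langle u\omega g(w'-2w)\rangle,
\end{aligned}\tag{12}$$
where $b=(n+1)\hat J\langle ug\rangle+2\langle uwg\rangle$ does not depend on the action.

In this proof, $C$ depends only on $V$. The terms $o(1)$ tend to zero almost surely, uniformly over actions, with $\delta$ fixed. Proposition 1 and the Borel–Cantelli lemma give $\hat\theta_n\to0$. The martingale strong law gives $\langle uf(z)\rangle\to E_0f$ for every bounded $f$. In particular, $\langle u\rangle\to1$ and $\langle ug\rangle\to0$.

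For a unit action, (12) equals $\sum_k\eta_kc_k$, where $k\in\{-1,0,1\}$ and
$$c_k=b(\delta k+o(1))-\langle uwg^2\rangle+e_k+\tfrac12\sigma(k)+o(1),\qquad e_k=\frac{\langle u1_{x=k}\,y^2(\hat Ju-w)\rangle}{\pi_k}.$$
For large $n$, $|e_{\pm1}|\le C\delta^2$. We will also use the bound
$$v(\eta)-\bar\sigma\ge\pi_0^2-\bar\sigma=-\tfrac4{25}-\tfrac{\delta^2}5\quad\text{for all }\eta\in\mathcal Q.\tag{13}$$

### F.2 The noisy cell is penalized

We first bound from below the sum
$$\sum_k\pi_ke_k=\hat J\langle u^2y^2\rangle-\langle uwy^2\rangle.$$

With tuning, comparison with $\gamma=0$ and the inequality $F_n(\tilde\theta_n)\le F_n(\hat\theta_n)$ give $\widehat P_n\le\widehat P^u_n+\frac\lambda2\hat\theta_n^2$. The sum equals $\hat J(\widehat P^u_n-\widehat P_n)+o(1)$, so it is at least $-o(1)$.

Without tuning, each $w_i$ has conditional mean one, so $\hat J\to1$. The conditional mean of $u_i(u_i-w_i)y_i^2$ is zero for an unbiased action, and $v(\eta^{(i)})-\bar\sigma$ for a unit action. By (13), the sum is at least $-\frac4{25}-\frac{\delta^2}5-o(1)$.

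In both cases, $e_0\ge-\frac15-C\delta^2-o(1)$. Consequently,
$$c_0-\tfrac12(c_1+c_{-1})\ge\tfrac3{10}-C\delta^2-o(1)(1+|b|).$$
For large $n$, we also have $|c_1-c_{-1}|\ge\delta|b|-C$. Choose $\delta$ so that $\delta^2\le\frac1{10}$ and the term $C\delta^2$ above is at most $\frac1{100}$. Then, for large $n$,
$$c_0-\tfrac12(c_1+c_{-1})\ge\tfrac14-o(1)\,|c_1-c_{-1}|.\tag{14}$$
In particular, $c_0-\min(c_1,c_{-1})\ge\frac14$.

### F.3 Unit actions are preferred

Start from the unit action $\pi$, and move mass $\frac25$ from cell $0$ to the cheaper of the other two cells. The resulting vector has $\chi=0.72\le V$, so it is feasible. This move lowers (12) by at least $\frac1{10}$.

An unbiased action has $\omega=1$, as does the unit action $\pi$. The difference between their values of (12) is therefore $\frac12(v(\eta)-\bar\sigma)+o(1)$. By (13), this is at least $-\frac9{100}-o(1)$. Hence all sufficiently late actions are unit actions.

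### F.4 The selected distribution

Let $\eta$ minimize $\sum_k\eta_kc_k$ over $\mathcal Q$, and put $t_k=\pi_k/\eta_k\in[1/W,W]$. The vector $\pi$ is strictly feasible, so the Karush–Kuhn–Tucker conditions give $c_k=\mu+\nu t_k^2$ with $\nu\ge0$. The $c_k$ are not all equal, so $\nu>0$ and the constraint is active:
$$\sum_k\pi_kt_k=1+V.$$
Dividing (14) by $\nu$ gives $t_0^2\ge\frac12(t_1^2+t_{-1}^2)-o(1)$, and hence $t_0\ge\frac12(t_1+t_{-1})-o(1)$. Since $\pi_1=\pi_{-1}$, it follows that $t_0\ge1+V-o(1)$. Therefore
$$v(\eta)\ge\tfrac45(1+V)-o(1),\qquad \eta_0\le\frac{4}{5(1+V)}+o(1).$$

By Fatou's lemma, $\bar v_n\ge\frac45(1+V)-o(1)$. Since $\frac45\ge(1-\delta^2)\bar\sigma$, the risk bound follows from (3).

Without tuning, all but finitely many weights equal one. The sandwich estimate is then
$$\langle y^2\rangle+o(1)\le\frac4{5(1+V)}+\delta^2+o(1).$$
As $\bar\sigma\ge\frac45$, this proves the last claim. ∎
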